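\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Vb}{\widetilde{V}_{b_i}}

\title{One Balance Identity for Mixed Gated/Exhaustive Service\\ in a Polling Model with Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the cyclic polling system of Boon and Adan, in which high priority customers receive exhaustive service and low priority customers receive gated service. Service is non-preemptive and in order of arrival within each type. Arrivals are Poisson, service and switch-over times are independent with finite means, the mean total switch-over time is positive, and the load is less than one.

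We give a short proof of their formulas for the waiting time distributions. It rests on one identity, obtained by adding up the expected changes of a product over the services of a visit. Three substitutions in this identity give the joint queue length distribution at polling epochs and the waiting time distributions of both priority classes. No auxiliary polling system, delay-cycle or decomposition theorem is needed. The cycle time, the marginal queue lengths and the mean waiting times follow, with a correction of one factor in the formula for the low priority queue length.
\end{abstract}

\section{Introduction}

Waiting time distributions in polling models are commonly reached along one of three routes. The first follows a tagged customer and lists the work that is done before his service; see \cite[Theorem 3.2]{bab} for gated queues with priorities. The second regards a queue as an $M/G/1$ queue with vacations and applies the decomposition of Fuhrmann and Cooper \cite{fc}. The third, due to Eisenberg \cite{eisenberg}, balances the states seen at the beginnings and completions of services against those seen at the beginnings and completions of visits.

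Boon and Adan \cite{ba} introduced mixed gated/exhaustive service and analysed it along the second route. Their main result is the pair of waiting time transforms (5.1) and (5.5) in \cite{ba}.\footnote{Equation numbers of \cite{ba} refer to its arXiv version.} They first replace the $N$ queues by $2N$ queues with extended service times, synchronised gates, and arrival rates that depend on the position of the server. The branching theory of Resing \cite{resing}, as extended by Borst \cite{borst}, is applied to that system. High priority customers are then treated with the delay-cycles of Kella and Yechiali \cite{ky} and a decomposition, and low priority customers with a second decomposition in the auxiliary system. We know of no other derivation for this model.

The present paper obtains the same transforms along the third route, in the original system. Each customer carries a number, his \emph{mark}, and we follow the product of the marks through one visit. Its expected change is a sum of two terms, one for each priority level (Lemma \ref{balance}). We then choose the marks in three ways. If both terms are made to vanish, we find the queue lengths at polling epochs. If only high priority customers are marked, the low priority term is explicit and the other term gives the high priority waiting time. If only the high priority term is made to vanish, the remaining term gives the low priority waiting time. Each choice takes a few lines. The only queueing-related theorems that we quote are Foster's criterion, the limit theorem for regenerative processes and, for time-average queue lengths, PASTA.

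The ingredients have a long history. Lemma \ref{balance} is a two-class form of Eisenberg's relation, which was extended to general service disciplines by Borst and Boxma \cite{bb}. The work closest in method is that of Boxma, Kella and Kosi\'nski \cite{bkk} and of Boon, Boxma, Kella and Miyazawa \cite{bbkm}. In their polling formulas the distributions at visit beginnings and completions are inputs, to be found by other means. Here a separate mark for the customers in front of the gate lets the identity supply these distributions as well. Choosing a root that removes an unknown term is the familiar kernel method, and Baccelli and Makowski \cite{bm} derived several $M/G/1$ transforms from a single martingale in a similar spirit. Equation \eqref{little} is the distributional form of Little's law \cite{ks}, and Lemma \ref{steady} is a drift argument of the kind used for polling systems in \cite{akl}; both are proved below. Our contribution is the reduction of the analysis in \cite{ba} to one identity.

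Section \ref{model} describes the model and its steady state. The identity is proved in Section \ref{joint} and applied there to polling epochs. Section \ref{cycle} deals with cycle, visit and intervisit times. The main result, Theorem \ref{main}, is proved in Section \ref{waiting}. We end with the mean waiting times and with other disciplines at the other queues.

\section{Notation and model description}\label{model}

One server attends $Q_1,\dots,Q_N$ in cyclic order; indices are taken modulo $N$. Moving from $Q_i$ to $Q_{i+1}$ takes a time $S_i$ with Laplace--Stieltjes transform (LST) $\sigma_i$. We put $S=S_1+\dots+S_N$ and assume that $0<E(S)<\infty$. Queue $Q_i$ holds customers of types $iH$ and $iL$, and the letter $k$ stands for any of the $2N$ types. Type $k$ has Poisson arrivals at rate $\lambda_k\geq0$ and service times distributed as $B_k$, with LST $\beta_k$ and $0<E(B_k)<\infty$. Arrival processes, service times and switch-over times are all independent. Write $\rho_k=\lambda_kE(B_k)$, $\rho_i=\rho_{iH}+\rho_{iL}$ and $\rho=\sum_{i=1}^N\rho_i$. \emph{We assume throughout that $\rho<1$.}

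When the server reaches $Q_i$, a gate closes behind the type $iL$ customers present. At that moment, and after each service, the server takes the oldest type $iH$ customer. If there is none, it takes the oldest type $iL$ customer in front of the gate, and if there is no such customer either, it leaves. Services are never interrupted. A purely gated or purely exhaustive queue corresponds to $\lambda_{iH}=0$ or $\lambda_{iL}=0$, respectively. We think of a service time as being drawn when the service starts.

For $\omega\geq0$ the map $x\mapsto\beta_{iH}(\omega+\lambda_{iH}(1-x))$ is a contraction of $[0,1]$, since its slope is at most $\rho_{iH}$. We may therefore define $\pi_{iH}(\omega),\beta^*_{iL}(\omega)\in[0,1]$ by
\begin{equation}\label{root}
\pi_{iH}(\omega)=\beta_{iH}(\theta),\qquad \beta_{iL}^*(\omega)=\beta_{iL}(\theta),\qquad\text{where }\theta=\omega+\lambda_{iH}(1-\pi_{iH}(\omega)).
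\end{equation}
These are the busy period and completion time LSTs of \cite{ba}, but we use only the equations \eqref{root}. We have $1-\beta_k(\theta)\leq\theta E(B_k)$, with equality up to $o(\theta)$ as $\theta\downarrow0$. Hence $\theta\leq\omega/(1-\rho_{iH})$ and
\begin{equation}\label{bounds}
\lambda_{iH}(1-\pi_{iH}(\omega))\leq\frac{\rho_{iH}\,\omega}{1-\rho_{iH}},\qquad
\lambda_{iL}(1-\beta^*_{iL}(\omega))\leq\frac{\rho_{iL}\,\omega}{1-\rho_{iH}},
\end{equation}
in each case with equality up to $o(\omega)$ as $\omega\downarrow0$.

The following facts are standard for polling systems. We include a proof to keep the paper independent of the theory of branching processes.

\begin{lemma}\label{steady}
The queue length vector at visit beginnings to $Q_1$ converges in distribution, from any initial state, to a unique stationary law. In steady state the mean cycle time is $E(C)=E(S)/(1-\rho)$, and the mean number of type $k$ services in a cycle is $\lambda_kE(C)$.
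\end{lemma}

\begin{proof}
These vectors form a Markov chain. Start a cycle in a fixed state $\X$ and put $w(\X)=\sum_kX_kE(B_k)$. Let $m_k$ be the mean number of type $k$ services in the cycle, and let $T=\sum_km_kE(B_k)$. On average a type $k$ service lowers $w$ by $(1-\rho)E(B_k)$, and the switch-over from $Q_i$ raises it by $\rho E(S_i)$. Sum these changes over at most $n$ initial steps of the cycle, use $w\geq0$, and let $n\to\infty$. This gives $(1-\rho)T\leq w(\X)+\rho E(S)$, so every $m_k$ is finite. Counting departures and arrivals, we find for the state $\X'$ at the end of the cycle
\begin{equation}\label{count}
E(X'_k)=X_k-m_k+\lambda_k(T+E(S)).
\end{equation}
Everyone present at the start is served during the cycle, so $T\geq w(\X)$ and
\begin{equation}\label{drift}
E(w(\X'))=w(\X)-(1-\rho)T+\rho E(S)\leq\rho\,w(\X)+\rho E(S).
\end{equation}
Thus the drift of $w$ is bounded above, and is at most $-1$ outside a finite set. Also, every state leads in one step to the empty state with positive probability, through a cycle without arrivals. By Foster's criterion \cite[Chapter I]{asmussen}, these properties make the empty state positive recurrent and imply the stated convergence. Iterating \eqref{drift} and applying Fatou's lemma shows that the stationary law has a finite mean. We may therefore average \eqref{count} over that law. The mean number of type $k$ services is then $\lambda_kE(C)$, and so $E(C)=\rho E(C)+E(S)$.
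\end{proof}

The system regenerates whenever a cycle starts with all queues empty. By Lemma \ref{steady} a regeneration period has a finite mean length and a finite mean number of customers. If $\lambda_k>0$, it contains exactly one type $k$ customer with positive probability, which excludes periodicity. The limit theorem for regenerative processes \cite[Chapter VI]{asmussen} therefore applies: the waiting time of the $n$th type $k$ customer, and the queue lengths that he sees, converge in distribution, and the limiting probabilities equal long-run frequencies. We write $W_k$ for the limiting waiting time, which excludes the service. We write $N_k$ for a variable with the time-average distribution of the number of type $k$ customers present, including one in service.

\section{Joint queue length distribution at polling epochs}\label{joint}

Consider a visit to $Q_i$ that begins at time $0$ in a given state $\X$ and ends at time $V_i$ in state $\mathbf{Y}$. Choose $\z=(z_k)\in[0,1]^{2N}$, $u\in[0,1]$ and $s\geq0$. The type $iL$ customers in front of the gate get the mark $u$. Every other customer, including each new arrival, gets the mark $z_k$ of his type. At time $t$ let
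\[
M=\ee^{-st}\times(\text{product of the marks of all customers present}),
\]
and let $M_b$ and $M_c$ be the values of $M$ at the beginning and the completion of the visit. At the start of a service, let $R$ be the same expression with the customer who enters service left out. Denote by $R_H$ and $R_L$ the expected sums of $R$ over the high and the low priority services of the visit.

\begin{lemma}\label{balance}
With $\theta=s+\sum_k\lambda_k(1-z_k)$,
\begin{equation}\label{identity}
E(M_c)-E(M_b)=\big(\beta_{iH}(\theta)-z_{iH}\big)R_H+\big(\beta_{iL}(\theta)-u\big)R_L.
\end{equation}
The same holds if $\X$ has its steady-state distribution.
\end{lemma}

\begin{proof}
A high priority service starts with $M=Rz_{iH}$. If it lasts a time $B$, it ends with $M$ equal to $R\,\ee^{-sB}$ times the marks of the new arrivals. Given $B$ and the past, this has mean $R\,\ee^{-\theta B}$, because arrivals are Poisson. Given the past, the expected change of $M$ is therefore $(\beta_{iH}(\theta)-z_{iH})R$. For a low priority service it is likewise $(\beta_{iL}(\theta)-u)R$. The changes over all services add up to $M_c-M_b$. Expectation and summation may be interchanged, since $0\leq M\leq1$ and the number of services has a finite mean (Lemma \ref{steady} and its proof).
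\end{proof}

Our first choice of marks makes both coefficients in \eqref{identity} zero. Given $\z$ and $s$, put $\omega=s+\sum_{k\neq iH}\lambda_k(1-z_k)$. Replace $z_{iH}$ by $\pi_{iH}(\omega)$ and take $u=\beta^*_{iL}(\omega)$. Then $\theta$ is as in \eqref{root}, so $E(M_c)=E(M_b)$. Type $iH$ customers and customers in front of the gate have all left when the visit ends. Hence
\begin{equation}\label{motion}
E\Big(\ee^{-sV_i}\prod_kz_k^{Y_k}\,\Big|\,\X\Big)=\pi_{iH}(\omega)^{X_{iH}}\,\beta^*_{iL}(\omega)^{X_{iL}}\prod_{k\neq iH,iL}z_k^{X_k}.
\end{equation}

Let $V_{b_i}$ and $V_{c_i}$ be the steady-state generating functions (GFs) of $\X$ and $\mathbf{Y}$. Take $s=0$, and let $h_i(\z)$ be $\z$ with its coordinates $iH$ and $iL$ replaced by $\pi_{iH}(\omega)$ and $\beta^*_{iL}(\omega)$. The arrivals during $S_i$ have GF $g_i(\z)=\sigma_i(\sum_k\lambda_k(1-z_k))$, so
\begin{equation}\label{recursion}
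V_{c_i}(\z)=V_{b_i}(h_i(\z)),\qquad V_{b_{i+1}}(\z)=V_{c_i}(\z)\,g_i(\z).
\end{equation}
These steps are valid for any initial distribution. A full cycle thus turns a GF $F(\z)$ into $F(f(\z))g(\z)$, where
\[
f=h_1\circ\dots\circ h_N,\qquad g=\prod_{i=1}^N\big(g_i\circ h_{i+1}\circ\dots\circ h_N\big),
\]
the last factor being $g_N$. Start with an empty system, $F=1$, and let the number of cycles grow. Writing $f_n$ for the $n$th iterate of $f$, we obtain from Lemma \ref{steady}
\begin{equation}\label{product}
V_{b_1}(\z)=\prod_{n=0}^\infty g(f_n(\z)).
\end{equation}
Together with \eqref{recursion}, this determines every $V_{b_i}$ and $V_{c_i}$.

\section{Cycle time, visit time and intervisit time}\label{cycle}

From now on the system is in steady state. Let $I_i$ be the intervisit time that follows the visit $V_i$, and let $C_i=V_i+I_i$. Lemma \ref{steady} gives $E(V_i)=\rho_iE(C)$ and $E(I_i)=(1-\rho_i)E(C)$. Write $\Vb(x,y)$ for $V_{b_i}(\z)$ with $z_{iH}=x$, $z_{iL}=y$ and all other coordinates equal to $1$.

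On its return to $Q_i$ the server finds the type $iH$ arrivals of $I_i$ and the type $iL$ arrivals of $C_i$. Neither the type $iH$ arrivals after the end of the visit nor the type $iL$ arrivals after its beginning influence $(V_i,I_i)$. Given $(V_i,I_i)$, the two numbers found are therefore independent Poisson variables, and
\begin{equation}\label{times}
\Vb(x,y)=E\big(\ee^{-\lambda_{iH}(1-x)I_i-\lambda_{iL}(1-y)C_i}\big).
\end{equation}
We use the right-hand side to extend $\Vb$ to all $x,y\leq1$. The LSTs $\gamma_i$ of $C_i$ (if $\lambda_{iL}>0$) and $\widetilde I_i$ of $I_i$ (if $\lambda_{iH}>0$) can be read off from \eqref{times}. That of $V_i$ follows from \eqref{motion} with all $z_k=1$:
\begin{gather*}
\gamma_i(\omega)=\Vb\Big(1,1-\frac{\omega}{\lambda_{iL}}\Big),\qquad
\widetilde I_i(\omega)=\Vb\Big(1-\frac{\omega}{\lambda_{iH}},1\Big),\\
E(\ee^{-\omega V_i})=\Vb\big(\pi_{iH}(\omega),\beta^*_{iL}(\omega)\big).
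\end{gather*}

\section{Waiting times and marginal queue lengths}\label{waiting}

\begin{theorem}\label{main}
Under the assumptions of Section \ref{model}, the following hold for $\omega>0$ and $0\leq z\leq1$, whenever the type on the left-hand side has a positive arrival rate:
\begin{align}
E(\ee^{-\omega W_{iH}})&=\frac{\lambda_{iL}E(C)(1-\beta_{iL}(\omega))+1-\widetilde I_i(\omega)}{E(C)\,[\omega-\lambda_{iH}(1-\beta_{iH}(\omega))]},\label{WH}\\[1ex]
E(\ee^{-\omega W_{iL}})&=\frac{\Vb\big(\pi_{iH}(\omega),\beta^*_{iL}(\omega)\big)-\Vb\big(\pi_{iH}(\omega),1-\omega/\lambda_{iL}\big)}{E(C)\,[\omega-\lambda_{iL}(1-\beta^*_{iL}(\omega))]},\label{WL}\\[1ex]
E(z^{N_k})&=\beta_k(\lambda_k(1-z))\,E(\ee^{-\lambda_k(1-z)W_k}).\label{NK}
\end{align}
\end{theorem}

Equations \eqref{WH} and \eqref{WL} are (5.1) and (5.5) of \cite{ba} with common factors cancelled. Their denominators are positive, by $\rho_i<1$ and \eqref{bounds}.

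The proof needs one link between marks and waiting times. When a type $k$ customer enters service, let $A$ be the number of other type $k$ customers present. They are exactly the type $k$ customers who arrived while he waited. Later arrivals of his own type have no effect on his waiting time $W$, so given $W$ the number $A$ is Poisson with mean $\lambda_kW$. Thus $E((1-\omega/\lambda_k)^A)=E(\ee^{-\omega W})$ for each customer. Average over the customers, of whom $\lambda_kE(C)$ are served per visit in the long run. For $0<\omega\leq\lambda_k$ this gives
\begin{equation}\label{little}
E\Big(\sum_{\text{type $k$ services of a visit}}(1-\omega/\lambda_k)^A\Big)=\lambda_kE(C)\,E(\ee^{-\omega W_k}).
\end{equation}

It suffices to prove \eqref{WH} and \eqref{WL} for such $\omega$, because both sides of each are real analytic on $(0,\infty)$. For \eqref{WL} this follows from \eqref{times} and the analyticity of $\pi_{iH}$, which holds by the implicit function theorem since $1+\lambda_{iH}\beta_{iH}'\geq1-\rho_{iH}>0$.

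\subsection{High priority customers}

In Lemma \ref{balance} take $s=0$ and $z_{iH}=1-\omega/\lambda_{iH}$, and let all other marks, including $u$, be $1$. Then $\theta=\omega$, $E(M_b)=\widetilde I_i(\omega)$ and $M_c=1$. No type $iH$ customer is present when a low priority service starts, so $R=1$ at those moments and $R_L=\lambda_{iL}E(C)$. The sum $R_H$ is given by \eqref{little}. Identity \eqref{identity} reads
\[
1-\widetilde I_i(\omega)=\Big(\beta_{iH}(\omega)-1+\frac{\omega}{\lambda_{iH}}\Big)\lambda_{iH}E(C)\,E(\ee^{-\omega W_{iH}})+(\beta_{iL}(\omega)-1)\lambda_{iL}E(C),
\]
which is \eqref{WH}.

\subsection{Low priority customers}

Now take $s=0$, $z_{iH}=\pi_{iH}(\omega)$ and $u=z_{iL}=1-\omega/\lambda_{iL}$, and let all other marks be $1$. Then $\theta$ is as in \eqref{root}, so the coefficient of $R_H$ vanishes. At the start of a low priority service $R=u^A$, again because no type $iH$ customer is present. Hence $R_L$ is given by \eqref{little}. We have $E(M_b)=\Vb(\pi_{iH}(\omega),u)$ by definition, and $E(M_c)=\Vb(\pi_{iH}(\omega),\beta^*_{iL}(\omega))$ by \eqref{motion}. Identity \eqref{identity} reads
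\[
\Vb\big(\pi_{iH}(\omega),\beta^*_{iL}(\omega)\big)-\Vb\big(\pi_{iH}(\omega),u\big)=\Big(\beta^*_{iL}(\omega)-1+\frac{\omega}{\lambda_{iL}}\Big)\lambda_{iL}E(C)\,E(\ee^{-\omega W_{iL}}),
\]
which is \eqref{WL}.

\subsection{Marginal queue lengths}

The type $k$ customers left behind by a departing type $k$ customer are those who arrived during his waiting time or during his service. The service time is independent of the past, so the GF of their number is the right-hand side of \eqref{NK}. The number of type $k$ customers moves in unit steps, so arrivals find each value with the same long-run frequency as departures leave it. By PASTA \cite{wolff}, the frequencies seen by Poisson arrivals in a system that does not anticipate them equal the fractions of time. This proves \eqref{NK} and completes the proof of Theorem \ref{main}.\qed

\begin{remark}
For $k=iH$, \eqref{NK} is (5.2) of \cite{ba}. For $k=iL$, formula (5.4) of \cite{ba} has $\beta^*_{iL}$ in place of the first factor $\beta_{iL}$ in \eqref{NK}. That formula is correct if a low priority customer is still counted after his service, until the high priority line is empty, as he is in the auxiliary system of \cite{ba}. Indeed, the time from the start of his service until that moment is distributed as a visit that starts with him alone. By \eqref{motion} it has LST $\beta^*_{iL}$, and the argument above applies unchanged. For the number of customers actually present, \eqref{NK} should be used. The two differ when $\lambda_{iH}>0$: the mean given by (5.4) of \cite{ba} is $\lambda_{iL}E(W_{iL})+\rho_{iL}/(1-\rho_{iH})$, whereas Little's law requires $\lambda_{iL}E(W_{iL})+\rho_{iL}$. The waiting times in \cite{ba} are not affected.
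\end{remark}

\section{Moments}

For a duration $D$, let $D_{\textit{res}}$ be the residual duration, with LST $\phi_D(\omega)=(1-E(\ee^{-\omega D}))/(\omega E(D))$ and mean $E(D^2)/(2E(D))$. The means below may be infinite, and a term with coefficient zero is to be omitted. With $\psi(\omega)=E(\ee^{-\omega W_{iH}})$, equation \eqref{WH} can be rearranged as
\[
(1-\rho_{iH})(1-\psi)=\rho_{iH}(1-\phi_{B_{iH}})\psi+\rho_{iL}(1-\phi_{B_{iL}})+(1-\rho_i)(1-\phi_{I_i}).
\]
Dividing by $\omega$ and letting $\omega\downarrow0$ gives
\begin{equation}\label{EWH}
E(W_{iH})=\frac{\rho_{iH}E(B_{iH,\textit{res}})+\rho_{iL}E(B_{iL,\textit{res}})+(1-\rho_i)E(I_{i,\textit{res}})}{1-\rho_{iH}}.
\end{equation}
Next put $a=\lambda_{iH}(1-\pi_{iH}(\omega))$ and $r=\lambda_{iL}(1-\beta^*_{iL}(\omega))$. By \eqref{times}, equation \eqref{WL} is equivalent to
\[
\frac{1-E(\ee^{-\omega W_{iL}})}{\omega}=\frac1{E(C)}\,E\int_0^{C_i}\frac{1-\ee^{-aI_i-rt-\omega(C_i-t)}}{\omega}\,\mathrm{d}t.
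\]
By \eqref{bounds}, the non-negative integrand tends to $(\rho_{iH}I_i+\rho_{iL}t)/(1-\rho_{iH})+C_i-t$ as $\omega\downarrow0$, and never exceeds this limit. This bound and Fatou's lemma give
\begin{equation}\label{EWL}
E(W_{iL})=\Big(1+\frac{\rho_{iL}}{1-\rho_{iH}}\Big)E(C_{i,\textit{res}})+\frac{\rho_{iH}}{1-\rho_{iH}}\,\frac{E(I_iC_i)}{E(C)}.
\end{equation}
Since $E(X_{iH}X_{iL})=\lambda_{iH}\lambda_{iL}E(I_iC_i)$ by \eqref{times}, these are (6.1) and (6.2) of \cite{ba}.

The work left in $Q_i$ at the end of a visit is that of the type $iL$ arrivals during $V_i$, so its mean is $\rho_{iL}E(V_i)=\rho_{iL}\rho_iE(C)$. This is the term that Boon and Adan insert into the general pseudo-conservation law. They quote that law from the literature, and we do not reprove it.

\section{Possible extensions and variations}

It is noted in \cite{ba} that the other queues may have any branching-type discipline. Our proof allows this too. Suppose that $Q_j$ has one customer type, and that during a visit each customer found there is replaced independently by a population with a given GF. We assume, as usual, that the server neither idles nor interrupts a service, that its decisions depend only on what has happened at $Q_j$ during the current visit, and that it serves a lone customer with positive probability.

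The mean decrease of $w$ during such a visit is proportional to the number of customers found, and hence so is the mean number of services. In the proof of Lemma \ref{steady} we then have $T\geq c\,w(\X)$ for some $c\in(0,1]$. The coefficient of $w(\X)$ on the right of \eqref{drift} becomes $1-c(1-\rho)<1$. Each customer is replaced by nobody with positive probability, so the empty state can still be reached in one step, and the lemma holds as before. In \eqref{recursion} and \eqref{product}, the map $h_j$ now replaces the coordinate of $Q_j$ by the given GF. For every queue with mixed gated/exhaustive service, Theorem \ref{main} and its proof are unchanged.

\end{document}
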